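# Gradient Coding Beyond Trees: Load–Depth Tradeoffs at High Straggler Resiliency

Claude

*Autonomous unpublished manuscript*

***Abstract*—In Tree Gradient Coding (TGC), every parent has $n$ children and proceeds after hearing from any $n-s$ of them. The load of TGC is optimal for a regular tree, yet on $N$ workers it evaluates a gradient $\Theta(N^{\log(s+1)/\log n})$ times on average. We ask what the same waiting rule costs when the topology may be any directed acyclic graph. Replication handles $n\ge 2s+2$. We treat all fixed $n,s$ with $s+2\le n\le 2s+1$, where the answer depends on $k=\lfloor (n-1)/(n-s-1)\rfloor\ge2$. We construct bounded-degree linear schemes with redundancy $O(\log^{k-1}N)$ and depth $O(\log^kN)$. We then determine the tradeoff for nested schemes, in which, as in TGC, no worker drops a data point stored below it. At redundancy $R\in[\log^kN,\sqrt N]$, their minimum depth is $\Theta(\log^kN/\log^{k-1}R)$. At depth $L\in[\log^{k+1}N,N]$, their minimum redundancy is $\Theta((\log N/\log L)^{k-1})$. For $k=2$, which includes the two-out-of-three rule, these orders are optimal among all schemes, even nonlinear ones with unlimited messages. For $k\ge3$ and schemes that are not nested, we prove weaker lower bounds whose exponents still grow without bound in $k$.**

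## I. Introduction

Synchronous distributed learning is slowed down by stragglers and by congestion at the node that collects the gradients. Gradient Coding (GC) [1] addresses stragglers through redundant computation, but every worker reports directly to the master. Tree Gradient Coding [2], developed further as CodedReduce [3], addresses both problems. It places the workers on an $n$-ary tree and lets each parent continue once any $n-s$ of its children have reported.

The load of TGC is optimal for its tree [2], [3]. Later work considers non-uniform loads on trees [4], as well as computation and communication in worker–relay–server hierarchies [5], [6]. However, each layer of a regular tree multiplies the redundancy by about $s+1$. For fixed $n$ and $s\ge1$, the redundancy is therefore polynomial in the number of workers. Is this cost caused by the waiting rule or by the tree?

When $n\ge2s+2$, it is caused by the tree. A parent can listen to $s+1$ replicas of each of two partial sums and add them. This kind of replication is used in sparse AllReduce [7], and it gives constant redundancy at logarithmic depth. When $n\le2s+1$, a parent can no longer add two separately computed sums, because any two sets of $s+1$ children intersect. This range contains the running example $(n,s)=(3,1)$ of [2] and the resiliency $s/n=1/2$ discussed there.

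In this paper, we optimize the topology together with the code in this range. We reduce the redundancy from polynomial to polylogarithmic, and we prove that doing so requires more than logarithmic depth. For nested schemes, which extend the formulation of [2] to general networks, the required depth is $\log^kN$ up to powers of $\log\log N$. Thus its exponent increases in integer steps as the resiliency grows. For $k=2$, the nestedness assumption is unnecessary.

Several ingredients come from earlier work:

- The local codes are polynomial gradient codes, as in [8], [9].
- The intersection property in our converse is the $Q_k$ property of threshold circuits [10], [11]. Those works also use the step of eliminating one of $k+1$ parts per gate, and [11] relates the depth of such circuits to multiparty games.
- That intersection forces load is familiar from quorum systems [12].
- Our decomposition into left siblings resembles that of Bentley and Saxe [13], and we bound the out-degree by the method of [14].

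Our setting differs from [10]–[12] in that every internal node can add a limited amount of data of its own. This makes polylogarithmic redundancy possible, and it is the main difficulty in the converse.

*Notation.* We write $[m]=\{1,\dots,m\}$, and logarithms are to base 2. Constants, including those in asymptotic notation, depend only on $n$ and $s$.

## II. Background

Let $\mathcal D$ be a data set of $d$ points, and let $\mathbf g_x\in\mathbb R^p$ be the gradient at $x\in\mathcal D$. For $A\subseteq\mathcal D$, put $\mathbf g_A=\sum_{x\in A}\mathbf g_x$. The master must recover $\mathbf g_{\mathcal D}$ exactly. As usual in gradient coding, the $\mathbf g_x$ are treated as arbitrary vectors, and the constructions assume that $\mathcal D$ divides evenly into the required number of batches.

**Example 1** (A two-out-of-three code [1])**.** For disjoint sets $A,B,C$, any two of
$$\mathbf g_A+2\mathbf g_B,\qquad \mathbf g_A+2\mathbf g_C,\qquad \mathbf g_C-\mathbf g_B \tag{1}$$
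determine $\mathbf g_A+\mathbf g_B+\mathbf g_C$.

TGC applies such a code recursively. On an $n$-ary tree with $L$ layers and $N=n+\dots+n^L$ workers, the optimal fraction of the data per worker is [2]
$$r_{\mathsf{TGC}}=\Big(\sum_{l=1}^L\big(\tfrac{n}{s+1}\big)^l\Big)^{-1}.$$
For $n\ge s+2$, this gives $Nr_{\mathsf{TGC}}=\Theta(N^{\log(s+1)/\log n})$. The exponent is about $0.63$ for $(n,s)=(3,1)$.

## III. Motivating Example and Main Result

**Example 2** (Sharing children)**.** Let $(n,s)=(3,1)$. Arrange $M$ equal batches at the leaves of a balanced binary tree, and identify each vertex with the data below it. This tree only indexes the data. Call $(A,I)$ a pair if $A$ is the left sibling of $I$ or of an ancestor of $I$. There are $O(M\log M)$ pairs.

If $I$ has children $I_0,I_1$, we obtain $\mathbf g_A+\mathbf g_I$ from (1) with $B=I_0$ and $C=I_1$. The three inputs belong to the pairs $(A,I_0)$, $(A,I_1)$ and $(I_0,I_1)$. The last one does not involve $A$, so it can be shared by all choices of $A$. If $I$ is a single batch, a worker computes $\mathbf g_I$ itself and adds it to $\mathbf g_A$, which belongs to the pair formed by the children of $A$.

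We will see that a constant number of linear combinations per pair suffices. Each step decreases the heights of $(A,I)$ lexicographically. We thus obtain load $1/M$ with $O(M\log M)$ workers and depth $O(\log^2M)$.

We now state the general problem. Fix integers with $s+2\le n\le2s+1$, and put
$$q=n-s-1,\qquad k=\Big\lfloor\frac{n-1}{q}\Big\rfloor\ge2,\qquad\text{so that}\qquad kq<n\le(k+1)q. \tag{2}$$

A *network* is a directed acyclic graph consisting of a master and workers below it. Each node is either a leaf or a parent of exactly $n$ distinct children. A worker may have several parents. The *height* $h(v)$ is the length of a longest path from $v$ to a leaf, and the *depth* of the network is the height of the master.

Worker $v$ stores $\mathcal D_v\subseteq\mathcal D$ and computes the corresponding gradients. The master stores nothing. A *straggler pattern* specifies, for each parent, the $n-s$ children that it hears. A worker's messages are arbitrary functions of its own gradients, the messages that it hears, and the pattern.

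**Definition 1.** A scheme is *resilient* if the master recovers $\mathbf g_{\mathcal D}$ under every pattern. It is *nested* if, under every pattern, the output of each worker depends on every gradient computed at or below that worker.

TGC is nested, since each node recovers a coded gradient of the entire data set of its sub-tree. Nestedness does not require linearity or limit the message length.

**Network Gradient Coding Problem.** An *$(N,R,L)$-scheme* is a resilient scheme with at most $N$ workers, depth at most $L$, and computation load $\max_v|\mathcal D_v|/d\le R/N$. We call $R$ the *redundancy*. The problem is to choose the network, the allocation and the code so that $R$ and $L$ are small.

**Theorem 1.** *Fix $s+2\le n\le2s+1$, and let $N$ be sufficiently large.*

*(a) There is a nested $(N,R,L)$-scheme with $R=O(\log^{k-1}N)$ and $L=O(\log^kN)$.*

*(b) For $\log^kN\le R\le\sqrt N$, the least $L$ for which a nested $(N,R,L)$-scheme exists is*
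$$\Theta\Big(\log N\,\Big(\frac{\log N}{\log R}\Big)^{k-1}\Big).$$

*(c) For $\log^{k+1}N\le L\le N$, the least $R$ for which a nested $(N,R,L)$-scheme exists is*
$$\Theta\Big(\Big(\frac{\log N}{\log L}\Big)^{k-1}\Big).$$

*(d) For schemes that need not be nested, the lower bounds in (b) and (c) hold with $\lfloor\log k\rfloor$ in place of the exponent $k-1$. In particular, if $k=2$, that is, $n/2<s+1\le 2n/3$, then (b) and (c) hold over all schemes.*

*The upper bounds are attained by explicit linear schemes in which each worker sends one vector in $\mathbb R^p$ to at most $2n$ parents.*

**Remark 1.** At depth $O(\log N)$, which is the order of the depth of TGC, redundancy $N^\epsilon$ is achievable for every fixed $\epsilon>0$. By Lemma 2 below, redundancy $N^{\Omega(1)}$ is necessary at that depth, and constant redundancy requires depth $N^{\Omega(1)}$. Both lower bounds hold without nestedness. Hence $n\ge2s+2$ is the exact threshold for attaining constant redundancy and logarithmic depth together.

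**Remark 2.** The converse concerns the waiting rule of TGC, under which every parent must be able to proceed on any $n-s$ reports. It does not cover protocols that sometimes wait for more. For $k\ge3$, we leave open whether schemes that are not nested can beat (b) and (c). The results are asymptotic, and the constants have not been optimized.

Theorem 1 follows from Lemma 1 (Achievability) and Lemma 2 (Converse), as shown at the end of Section IV.

## IV. Achievability and Converse

**Lemma 1** (Achievability)**.** *Let $M,T\ge2$ be integers and $\ell=\lceil\log M/\log T\rceil$. There are nested resilient linear schemes of load $1/M$ with*

*(i) $O(M\ell^{k-1}T^{2k-1})$ workers and depth $O(\ell^k\log T)$;*

*(ii) $O(M\ell^{k-1})$ workers and depth $O(\ell^kT^k)$.*

*In both, each worker sends one vector to at most $2n$ parents.*

**Lemma 2** (Converse)**.** *There is $c>0$ such that, for large $N$, every $(N,R,L)$-scheme with $R\le\sqrt N$ satisfies*
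$$\min\Big\{R,\frac L{\log N}\Big\}\ge c\Big(\frac{\log N}{\log(2RL)}\Big)^{\kappa} \tag{3}$$
*with $\kappa=\lfloor\log k\rfloor$. A nested scheme satisfies (3) with $\kappa=k-1$.*

### A. Proof of Lemma 1

Split $\mathcal D$ into $M$ equal batches. A *signal* is a vector $\mathbf b\in\mathbb R^M$, representing the linear combination of the batch gradients with these coefficients. A *block* is a nonempty set $A\subseteq[M]$, and $\mathbf z_A$ is its indicator vector.

We first build a circuit of signals, in which inputs may be repeated and reused freely. There are three types of gate.

1. A leaf stores batch $j$ and outputs $a\mathbf z_{\{j\}}$, where $a\ne0$.
2. A gate whose $n$ inputs all equal $\mathbf b$ stores a batch $j\notin\operatorname{supp}\mathbf b$ and outputs $\mathbf b+a\mathbf z_{\{j\}}$, where $a\ne0$.
3. A gate with inputs $P(1),\dots,P(n)$ outputs $P(\xi)$. Here $P$ is a vector polynomial of degree at most $q$, $\xi$ is real, and $\operatorname{supp}P(i)\subseteq\operatorname{supp}P(\xi)$ for all $i\in[n]$.

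Any $q+1=n-s$ inputs suffice to evaluate a gate of type 2 or 3. By induction, every batch stored at or below a gate has a nonzero coefficient in its output. These two facts give resiliency and nestedness.

Call a nonempty family $\mathcal S$ of at most $k$ disjoint blocks *available* if the circuit contains all the signals $\sum_{A\in\mathcal S}a_A\mathbf z_A$ with $a_A\in[n]$. There are at most $n^k$ such signals.

**Lemma 3** (Merging)**.** *Let $\mathcal P$ be a family of at most $2k$ disjoint blocks whose nonempty subfamilies of size at most $k$ are available. Any nonzero $\mathbf b=\sum_{A\in\mathcal P}a_A\mathbf z_A$ can be produced with $O(1)$ further gates.*

*Proof.* Let $w$ be the number of nonzero coefficients.

Suppose that $w\le k$. If all the nonzero coefficients lie in $[n]$, the signal is already present. Otherwise, replace one nonzero coefficient $a_A\notin[n]$ by a variable $X$. This gives a polynomial $P$ of degree $1\le q$ with $P(a_A)=\mathbf b$. Each $P(i)$, $i\in[n]$, has the same support as $\mathbf b$ and one fewer nonzero coefficient outside $[n]$.

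Suppose that $w>k$. By (2), we can partition $[n]$ into sets $Z_0,\dots,Z_k$ of size at most $q$. Choose $k+1$ blocks $A_0,\dots,A_k$ with nonzero coefficients, and multiply the coefficient of $A_i$ by $\prod_{y\in Z_i}(1-X/y)$. The resulting $P$ has degree at most $q$, and $P(0)=\mathbf b$. Each of $P(1),\dots,P(n)$ involves exactly $w-1$ of the blocks of $\mathbf b$.

In either case, use a gate of type 3 and recurse on its inputs. The recursion has depth at most $2k$. ∎

**Task allocation.** Take an ordered *index tree* with leaf set $[M]$, in which every internal vertex has between $2$ and $T$ children. Identify each vertex with its block of leaves. The *left blocks* of $I$ are the left siblings of $I$ and of its ancestors. Suppose that the tree has height at most $\eta$ and that each vertex has at most $\lambda\ge1$ left blocks.

A *configuration* is a family $\mathcal A\cup\{I\}$, where $\mathcal A$ consists of at most $k-1$ left blocks of $I$. There are $O(M\lambda^{k-1})$ configurations.

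Every nonempty subfamily of a configuration is a configuration. To see this, let $A,A'$ be left blocks of $I$, with $A$ to the left of $A'$. They are left siblings of vertices $U,U'$ on the path from the root to $I$. If $U$ were strictly below $U'$, then $A\subseteq U'$ would lie to the right of $A'$. So either $U=U'$ or $U$ is an ancestor of $A'$. In both cases, $A$ is a left block of $A'$.

Give a configuration $\mathcal S$ the potential
$$\Phi(\mathcal S)=\sum_{A\in\mathcal S}(k+1)^{\operatorname{ht}(A)},$$
where $\operatorname{ht}$ is the height in the index tree. The potential takes at most $(\eta+2)^k$ values. We make the configurations $\mathcal A\cup\{I\}$ available in increasing order of potential.

If $I$ is a leaf, then $\mathcal A$ is empty or already available, so gates of type 1 or 2 suffice.

Otherwise, let $\mathcal P_0$ consist of $\mathcal A$ and the children of $I$. Every nonempty subfamily of $\mathcal P_0$ of size at most $k$ is a configuration, because its other members are left blocks of its rightmost member. It also has smaller potential than $\mathcal A\cup\{I\}$, since $k$ children of $I$ contribute less than $I$ does. Hence all these subfamilies are already available.

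Now merge the pieces of $I$ in rounds. Obtain $\mathcal P_{i+1}$ from $\mathcal P_i$ by replacing pairs of pieces with their unions, leaving at most one piece unpaired. Any $k$ or fewer members of $\mathcal P_{i+1}$ are made up of at most $2k$ members of $\mathcal P_i$. By Lemma 3, each such subfamily can be made available with $O(1)$ gates. After at most $\lceil\log T\rceil$ rounds, $\mathcal A\cup\{I\}$ is available. The added depth is $O(\log T)$, and the number of added gates is
$$\sum_{i\le\lceil\log T\rceil}O\big((k+\lceil T/2^i\rceil)^k\big)=O(T^k).$$

The root alone is a configuration. Thus $\mathbf z_{[M]}$, which represents the full gradient, has a circuit of
$$\text{size } O(M\lambda^{k-1}T^k)\quad\text{and depth } O(\eta^k\log T). \tag{4}$$

For (i), take the complete $T$-ary tree of height $\ell$, keep $M$ leaves, and contract vertices with one child. We can use $\eta=\ell$ and $\lambda=\ell T$ in (4).

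For (ii), start from the same tree. Replace each vertex with children $I_1,I_2,\dots$ by the binary tree of the successive unions $I_1\cup I_2$, $(I_1\cup I_2)\cup I_3,\dots$. Each original level now contributes at most one left block to any vertex. So (4) applies with arity $2$, $\eta=\ell T$ and $\lambda=\ell$.

**Distributed gradient aggregation.** It remains to turn the circuit into a network of bounded degree, which we do following [14]. Discard the gates that are not at or below the output, and let $L_0$ be the depth of the circuit. Let $\pi(v)$ count the paths from the output to gate $v$. Then $\pi(v)\le n^{L_0+1}$. For every other gate than the output, $\pi(v)=\sum\pi(u)$, where the sum runs over all uses of $v$ as an input of a gate $u$.

By Kraft's inequality, we can distribute $v$ through a binary tree of copy gates so that its use at $u$ is at distance at most $1+\log(\pi(v)/\pi(u))$. A copy gate is a gate of type 3 with constant $P$. After contracting vertices with one child, this tree has fewer copy gates than uses. The size of the circuit therefore grows by a constant factor. The logarithms telescope along each path, so the depth remains $O(L_0)$.

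Replace each gate by a group of $n$ workers that perform the same computation. A worker takes its $i$th input from the $i$th member of the group supplying that input. Its children are then distinct. Each group supplies at most two other groups, so each worker has at most $2n$ parents. The children of the master are the members of the output group. Each worker stores at most one batch, and Lemma 1 follows. ∎

### B. Proof of Lemma 2

We first extract a combinatorial condition from an arbitrary scheme. Define recursively
$$K_v=\mathcal D_v\cup\{x:\ x\in K_c\text{ for at least }s+1\text{ children }c\text{ of }v\}.$$

Fix a point $x$. Every parent $v$ with $x\notin K_v$ has at least $n-s$ children $c$ with $x\notin K_c$. Choose a pattern in which each such parent hears only such children. By induction on the height, the output of every node with $x\notin K_v$ is then independent of $\mathbf g_x$.

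Consequently, $K_{\mathrm{master}}=\mathcal D$. In a nested scheme, $K_v$ is moreover the set of all points stored at or below $v$, so $K_c\subseteq K_v$ for every child $c$.

A point of $K_v\setminus\mathcal D_v$ is missing from $K_c$ for at most $q$ children $c$. Since $kq<n$, any $k$ such points lie together in some $K_c$. The following definition isolates this property.

**Definition 2.** A *$j$-system* consists of a root node $v$, a nonempty finite set $J$, and sets $H_u\subseteq K_u\subseteq J$ for the nodes $u$ at or below $v$, such that $K_v=J$ and

> (P) every nonempty set of at most $j$ points of $K_u\setminus H_u$ is contained in $K_c$ for some child $c$ of $u$.

Node $u$ *holds* $x$ if $x\in H_u$, and is *active* if $K_u\neq\emptyset$. The system:

- has *size at least $M$* if $|H_u|\le|J|/M$ for all $u$;
- has *multiplicity* equal to the largest number of holders of a point;
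- has *span* equal to one plus the largest height difference between active nodes;
- is *nested* if $K_c\subseteq K_u$ for each of its nodes $u$ and each child $c$ of $u$.

We use two simple operations.

*Descent.* If a nonempty set of at most $j$ points lies in $K_u$, repeated use of (P) leads through active nodes to a node $w$ that holds one of these points and has all of them in $K_w$.

*Restriction.* For a nonempty $J'\subseteq K_u$, keep the nodes at or below $u$ and intersect all sets with $J'$. This gives a $j$-system of size at least $M|J'|/|J|$. It has no new holders or active nodes, and it is nested if the original system is.

The next lemma is the main step. If no low node covers a substantial part of $J$, then the upper part of the network contains a large system of lower order.

**Lemma 4** (Reduction)**.** *Let $j\ge2$ and $C_0=2^{11}n^2$. Consider a $j$-system of multiplicity at most $R$ and size at least $M\ge C_0R^2$. Let $\tau$ be an integer such that*
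$$|K_u|<\frac{|J|}{8R}\quad\text{whenever }h(u)\le\tau. \tag{5}$$
*Suppose that each point has at most $R_\tau$ holders of height greater than $\tau$.*

*Then there is a $\lfloor j/2\rfloor$-system of size at least $M/(C_0R^2)$ and multiplicity at most $2R_\tau$, whose active nodes are active in the given system and have height greater than $\tau$. If the given system is nested, there is a nested $(j-1)$-system with the same properties.*

*Proof.* Put $\nu=|J|$. Call $(x,y)\in J^2$ *low* if $x,y\in K_u$ for some $u$ with $h(u)\le\tau$. By descent, we may take $u$ to be a holder of $x$ or of $y$. By (5), the number of low pairs is at most $2\nu R\cdot\nu/(8R)=\nu^2/4$. Let $E$ be the set of the remaining pairs. It is symmetric, and $|E|\ge3\nu^2/4$.

*General systems.* We treat pairs as points. Let $K'_u=E\cap(K_u\times K_u)$, and let $H'_u$ consist of the pairs in $K'_u$ that have a coordinate in $H_u$. Any $\lfloor j/2\rfloor$ pairs of $K'_u\setminus H'_u$ involve at most $j$ points of $K_u\setminus H_u$, so (P) holds. Also,
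$$|H'_u|\le2\nu^2/M\le3|E|/M.$$
No node of height at most $\tau$ is active, so each pair has at most $2R_\tau$ holders. This is the required system.

*Nested systems.* We will find a point $x$ and a large set $B$ such that $x$ can accompany any descent of points of $B$ without reaching one of its own holders.

Write $\deg(x,K)=|\{y\in K:(x,y)\in E\}|$. As long as some $w$ and $x\in H_w$ satisfy $0<\deg(x,K_w)<\nu/(8R)$, delete from $E$ the pairs counted by this degree, together with their reversals. Each $(x,w)$ is treated at most once, so at most $\nu^2/4$ pairs are deleted. Afterwards $E$ is symmetric, $|E|\ge\nu^2/2$, and
$$x\in H_w\quad\Longrightarrow\quad\deg(x,K_w)=0\ \text{ or }\ \deg(x,K_w)\ge\frac{\nu}{8R}. \tag{6}$$

Let $\varphi(u)=|E\cap(K_u\times K_u)|/\nu^2$ and $\epsilon=1/(256nR^2)$. The pairs with a coordinate in $H_u$ contribute at most $2/M\le\epsilon/2$ to $\varphi(u)$. By (P), each of the other pairs is counted at some child. Thus, if $\varphi(u)>\epsilon$, some child $c$ has $\varphi(c)\ge\varphi(u)/(2n)$. Starting from the root, where $\varphi\ge1/2$, we reach a node $u$ with
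$$\frac{\epsilon}{2n}<\varphi(u)\le\epsilon.$$

Call $x\in K_u$ *heavy* if $\deg(x,K_u)\ge\nu/(8R)$, and *light* otherwise. There are at most $8R\epsilon\nu$ heavy points. The number of pairs of heavy points is therefore at most
$$64R^2\epsilon^2\nu^2=\frac{\epsilon\nu^2}{4n}.$$
So at least $\epsilon\nu^2/(4n)$ pairs of $E\cap(K_u\times K_u)$ have a light coordinate. By symmetry, at least half of them have a light first coordinate. Hence there is a light point $x$ for which $B=\{y\in K_u:(x,y)\in E\}$ satisfies
$$|B|\ge\frac{\epsilon\nu}{8n}=\frac{\nu}{C_0R^2}.$$

For $w$ at or below $u$, put $K'_w=K_w\cap B$ if $x\in K_w$, and $K'_w=\emptyset$ otherwise. Put $H'_w=H_w\cap K'_w$.

If $K'_w\ne\emptyset$, then $K_w$ contains both coordinates of a pair of $E$, so $h(w)>\tau$. Furthermore, $w$ does not hold $x$. Otherwise (6) and the inclusion $K_w\subseteq K_u$ would make $x$ heavy. We can therefore apply (P) to $x$ together with any $j-1$ or fewer points of $K'_w\setminus H'_w$.

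This shows that the new sets form a $(j-1)$-system on $B$ with root $u$. It is nested, has multiplicity at most $R_\tau$, and has size at least $M|B|/\nu\ge M/(C_0R^2)$. ∎

**Lemma 5.** *For each $j\ge1$ there is $c_j>0$, depending only on $j$ and $n$, with the following property. Every $j$-system of size at least $M\ge2$, multiplicity at most $R$ and span at most $L$ satisfies*
$$R\ge c_jt^\kappa,\qquad L\ge c_jt^\kappa\log M,\qquad\text{where }t=\frac{\log M}{\log(2RL)},$$
*with $\kappa=\lfloor\log j\rfloor$. For nested systems, this holds with $\kappa=j-1$.*

*Proof.* By descent, every point has a holder that is reached from the root along a path of active nodes. Such a path has at most $L$ nodes, so at most $n^L$ nodes can be reached in this way. Hence every system satisfies
$$R\ge1,\qquad L\ge\log M/\log n. \tag{7}$$
This proves the case $j=1$.

Let $j\ge2$. Put $j'=\lfloor j/2\rfloor$ for general systems and $j'=j-1$ for nested ones. In both cases, the exponent for $j'$ is $\kappa-1$. Set $Q=2RL$ and $\gamma=5+\log n$. Then
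$$M=Q^t,\qquad16nR(L+1)\le Q^\gamma,\qquad C_0R^2\le Q^{3\gamma}.$$
If $t<12\gamma$, the claim follows from (7) by taking $c_j$ small. So assume that $t\ge12\gamma$, which gives $C_0R^2\le M^{1/4}$.

Suppose that Lemma 4 applies to a restriction of size at least $\sqrt M$. It produces a $j'$-system of size at least $M^{1/4}$, with multiplicity $R'\le2R$ and span $L'\le L$. Since $\log M^{1/4}/\log(2R'L')\ge t/8$, the induction hypothesis gives
$$R'\ge\rho,\qquad L'\ge\frac\rho4\log M,\qquad\text{where }\rho=c_{j'}(t/8)^{\kappa-1}. \tag{8}$$

Put $\beta=\lceil\rho/2\rceil$ and $\Delta=\lceil(\rho/4)\log M\rceil$. We restrict the system in $m=\lfloor t/(2\gamma)\rfloor\ge t/(4\gamma)$ stages. Each stage divides the size by at most $Q^\gamma$, so every system that we meet has size at least $\sqrt M$. A stage that starts at root $v$ has three steps.

*Step 1.* For each point, record the height of its $\beta$th highest holder in the current system, or $-1$ if it has fewer than $\beta$ holders. At most $L+1$ values occur. Restrict to the points with the most frequent value $\sigma$, and call this set $J$.

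*Step 2.* Let $\tau=\min\{\sigma,\,h(v)-\Delta+1\}$. We claim that (5) fails. If it held, Lemma 4 would apply. In the case $\tau=\sigma$, we would get $R'\le2(\beta-1)<\rho$. In the other case, we would get $L'\le\Delta-1<(\rho/4)\log M$. Both contradict (8).

So some node $u$ has $h(u)\le\tau$ and $|K_u|\ge|J|/(8R)$. In particular, $\sigma\ge0$. Restrict to $K_u$, with root $u$.

*Step 3.* The size is still at least $2$, so $|H_u|\le|K_u|/2$. By (P), some child $c$ of $u$ has $|K_c|\ge|K_u|/(2n)$. Restrict to $K_c$, with root $c$.

The three steps divide the size by at most $(L+1)\cdot8R\cdot2n\le Q^\gamma$, as required. The new root satisfies $h(c)\le h(v)-\Delta$ and $h(c)<\sigma$. Thus every remaining point has, in the original system, at least $\beta$ holders with heights in $(h(c),h(v)]$.

These height intervals are disjoint for different stages, and some point remains after the last stage. Therefore
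$$R\ge m\beta\ge\frac{t\rho}{8\gamma},\qquad L\ge m\Delta\ge\frac{t\rho}{16\gamma}\log M.$$
Substituting the value of $\rho$ completes the induction. ∎

We can now prove Lemma 2. An $(N,R,L)$-scheme stores at most $Rd$ copies of data points in total. Since every point is stored somewhere, $R\ge1$. The set $J$ of points stored at no more than $2R$ workers has $|J|\ge d/2$.

The sets $K_u\cap J$ and $H_u=\mathcal D_u\cap J$ form a $k$-system rooted at the master, which is nested if the scheme is. Its size is at least $N/(2R)\ge\sqrt N/2$, its multiplicity is at most $2R$, and its span is at most $L+1\le2L$. Lemma 5 now gives (3). ∎

### C. Proof of Theorem 1

For (a), use Lemma 1 with $T=2$ and $M=\lfloor N/(C\log^{k-1}N)\rfloor$, where $C$ is a sufficiently large constant.

For the upper bound in (b), use Lemma 1(i) with $M=\lceil N/R\rceil$ and $T=\lceil R^{1/(4k^2)}\rceil$. Then $\ell=O(\log N/\log R)$, which gives the stated depth. Since $R\ge\log^kN$, the number of workers is
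$$O\Big(\frac NR\cdot R^{(k-1)/k}\cdot R^{1/(2k)}\Big)=O\big(NR^{-1/(2k)}\big).$$
This is at most $N$ for large $N$.

For the upper bound in (c), put $T=\lceil L^{1/(2k(k+1))}\rceil$ and $\ell_0=\lceil\log N/\log T\rceil=O(\log N/\log L)$. Use Lemma 1(ii) with $M=\lfloor N/(C\ell_0^{k-1})\rfloor$. There are at most $N$ workers, and the redundancy is $O(\ell_0^{k-1})$. Since $L\ge\log^{k+1}N$, the depth is $O(L^{(2k+1)/(2k+2)})$, which is at most $L$ for large $N$.

For the lower bounds, let $\kappa=k-1$ for nested schemes and $\kappa=\lfloor\log k\rfloor\le k-1$ for arbitrary ones.

- In (b), a scheme with $L\ge R\ge\log^kN$ already satisfies the bound. Otherwise $\log(2RL)\le3\log R$, and (3) gives $L=\Omega(\log N\,(\log N/\log R)^\kappa)$.
- In (c), a scheme with $R\ge\min\{L,\sqrt N\}$ already satisfies the bound. Otherwise $\log(2RL)\le3\log L$, and (3) gives $R=\Omega((\log N/\log L)^\kappa)$.

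This proves (b), (c) and (d). ∎
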